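\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}[definition]{Fact}
\newtheorem{notation}[definition]{Notation}

\newcommand{\U}{\mathcal{U}}
\newcommand{\Ud}{\mathrm{U}(d)}
\newcommand{\e}{\epsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Uhat}{\bm{\widehat{U}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\dket}[1]{|#1\rangle\!\rangle}

\title{An Elementary Proof of Optimal Parallel Unitary Process Tomography in Diamond Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unitary process tomography asks for a classical description of an unknown $d$-dimensional unitary gate. Scully and Zhou showed that $O(d^2\log(d)\,\e^{-1})$ parallel queries achieve diamond-distance error $\e$ with probability $2/3$. Concurrent and later work removed the logarithm and found the optimal dependence on the failure probability $\eta$. Those protocols are built from the irreducible representations of the unitary group. We give a short proof of the optimal upper bound of $O(d(d+\log(1/\eta))\,\e^{-1})$ parallel queries, which contains the theorem of Scully and Zhou. The proof uses no Schur--Weyl duality, Young diagrams or characters. Its only outside ingredient is the joint density of the eigenvalues of a Haar-random unitary. We bound queries only, not gates.
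\end{abstract}

\section{Introduction}

In \emph{unitary process tomography}, a learner applies an unknown gate $U\in\Ud$ to states of its choice and must describe a gate that is $\e$-close to $U$. A \emph{sequential} protocol may feed the output of one query into the next. A \emph{parallel} protocol prepares one entangled state, makes all of its queries at once, and measures. It is natural to ask whether this restriction costs extra queries.

For diamond distance and constant success probability, Haah, Kothari, O'Donnell and Tang~\cite{HKOT} proved that the sequential query complexity is $\Theta(d^2\e^{-1})$. They also showed that $O(d^{2.5}\e^{-1})$ queries suffice for the parallel protocol of Yang, Renner and Chiribella~\cite{YRC}. The main theorem of Scully and Zhou~\cite[Theorem~1]{SZ} improves the parallel bound to $O(rd^{2+1/(2r)}\e^{-1})$ for every $r\in\mathbb{N}_+$. Their proof places sine-power weights on staircase-shaped Young diagrams, expands characters as Schur polynomials, and controls $2r$-th moments of the error through finite differences of the weights.

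Two other papers obtain stronger bounds. He, Li and Yang~\cite{HLY} independently reached $O(d^2\e^{-1})$ parallel queries. They use the Weyl character formula to pass from Young diagrams to an antisymmetric $d$-particle system, and then analyze the ground state of a hopping Hamiltonian. Schmidhuber and Harrow~\cite[Theorems~7.6 and~7.7]{SH} constructed weights on the irreducible representations that achieve failure probability $\eta$ with $O(d(d+\log(1/\eta))\,\e^{-1})$ parallel queries, and proved a matching lower bound.

This paper gives a simpler proof of these upper bounds. The problem is the one posed in~\cite{SZ}.

\begin{definition}[Parallel tomography in diamond distance]\label{def:problem}
Let $\U(U)$ be the channel $\rho\mapsto U\rho U^\dagger$. A protocol is \emph{parallel with $n$ queries} if its only access to $U$ is one application of $\U(U)^{\otimes n}$. Ancillas are allowed. It \emph{solves the tomography problem with parameters $(\e,\eta)$} if, for every $U\in\Ud$, its random output $\Uhat\in\Ud$ satisfies
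\[
\Pr\Big(d_\diamond\big(\U(U),\U(\Uhat)\big)\le\e\Big)\ge1-\eta .
\]
\end{definition}

\begin{theorem}[Optimal parallel unitary process tomography]\label{thm:main}
For all $d\in\mathbb{N}_+$ and $\e,\eta\in(0,1)$, there is a parallel protocol that solves the tomography problem with parameters $(\e,\eta)$ using
\[
n\le\frac{256\,d\,\max\{d,\lceil\log_2(1/\eta)\rceil\}}{\e}
\]
queries.
\end{theorem}

For $\eta=1/3$ this is $O(d^2\e^{-1})$. Since $d^2\le rd^{2+1/(2r)}$, the theorem of Scully and Zhou follows for all $r$ at once.

The proof has two parts. First, any polynomial $f$ of degree $n$ in the entries of a matrix yields a parallel protocol with $n$ queries whose error $U^\dagger\Uhat$ has density proportional to $|f|^2$, up to a global phase. Second, for
\[
f(W)=\det\big(I+W+\cdots+W^{K-1}\big)^{2m},\qquad m\ge d,
\]
this density is concentrated where $\|W-I\|=O(1/K)$. The first part is linear algebra, and it replaces the decomposition into irreducible representations. The second part needs only the Cauchy--Schwarz and triangle inequalities for a polynomial in one variable. It replaces the character expansions and the estimates on the weights.

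\section{Preliminaries}

\subsection{Unitaries and diamond distance}

\begin{notation}[Unitaries]
We write $\mathrm{d}W$ for the Haar probability measure on $\Ud$ and $\|\cdot\|$ for the operator norm. The vectorization of a matrix is $\dket{W}=\sum_{i,j}W_{ij}\ket{i}\ket{j}$, so that $(U\otimes I)\dket{W}=\dket{UW}$. A set $B\subseteq\Ud$ is \emph{phase invariant} if $e^{i\phi}B=B$ for all real $\phi$.
\end{notation}

\begin{definition}[Diamond distance]
The distance $d_\diamond(\mathcal{E}_1,\mathcal{E}_2)$ between two channels is the supremum of $\|((\mathcal{E}_1-\mathcal{E}_2)\otimes\mathrm{id})(\rho)\|_1$ over all states $\rho$ of the input and an ancilla.
\end{definition}

\begin{fact}[Diamond distance and operator norm]\label{fact:diamond}
For $U,V\in\Ud$,
\[
d_\diamond(\U(U),\U(V))\le2\min_\phi\|e^{i\phi}U^\dagger V-I\| .
\]
\end{fact}
\begin{proof}
Suppressing the identity on the ancilla, $V\rho V^\dagger-U\rho U^\dagger=(V-U)\rho V^\dagger+U\rho(V-U)^\dagger$. Each term has trace norm at most $\|V-U\|=\|U^\dagger V-I\|$. Replacing $V$ by $e^{i\phi}V$ leaves $\U(V)$ unchanged.
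\end{proof}

\subsection{Generic parallel strategy from a polynomial}

\begin{definition}[Polynomial, $\mu_f$]
A \emph{polynomial} on $\Ud$ is a complex polynomial in the entries $W_{ij}$, not involving their conjugates. If $f$ is a polynomial that does not vanish identically on $\Ud$, let $\mu_f$ be the probability measure
\[
\mu_f(B)=\frac{\int_B|f(W)|^2\dd W}{\int_{\Ud}|f(W)|^2\dd W}.
\]
\end{definition}

The next lemma is a basis-free form of the covariant strategy of~\cite{CDS,Bisio}. Its measurement is the pretty good measurement~\cite{HW}. Moving the square root of an invariant operator into the probe state is a device from~\cite{CDP}.

\begin{lemma}[Polynomials give parallel protocols]\label{lem:protocol}
Let $f$ be a polynomial of degree at most $n$ that does not vanish identically on $\Ud$. There is a parallel protocol $\mathcal{A}(f)$ with $n$ queries such that
\[
\Pr\big(U^\dagger\Uhat\in B\big)=\mu_f(B)
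\]
for every $U\in\Ud$ and every measurable phase-invariant set $B$.
\end{lemma}

\begin{proof}
Rescale $f$ so that $\int|f|^2\dd W=1$.

Suppose first that $f$ is homogeneous of degree $k\le n$. The coordinates of $\ket{\Psi_W}=\dket{W}^{\otimes k}$ run through all monomials of degree $k$, so $f(W)=\langle a|\Psi_W\rangle$ for some vector $\ket{a}$. Put
\[
R_U=(U\otimes I)^{\otimes k},\qquad S=\int\ket{\Psi_W}\bra{\Psi_W}\dd W .
\]
Since $R_U\ket{\Psi_W}=\ket{\Psi_{UW}}$, invariance of the Haar measure shows that $R_U$ commutes with $S$. The support of $S$ is the span of the vectors $\ket{\Psi_W}$, and we take $S^{-1/2}$ on this support. The protocol is as follows.
\begin{enumerate}
\item Prepare $S^{1/2}\ket{a}$. This is a unit vector because $\bra{a}S\ket{a}=\int|f|^2\dd W=1$.
\item Apply $R_U$ using $k$ parallel queries. The other $n-k$ queries act on dummy qudits.
\item Measure with the POVM $\{S^{-1/2}\ket{\Psi_V}\bra{\Psi_V}S^{-1/2}\dd V\}$ and output $V$. These operators integrate to the identity on the support of $S$, which contains the state.
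\end{enumerate}
The outcome $V$ has density
\[
\big|\bra{\Psi_V}S^{-1/2}R_US^{1/2}\ket{a}\big|^2
=\big|\bra{\Psi_V}R_U\ket{a}\big|^2
=\big|\langle\Psi_{U^\dagger V}|a\rangle\big|^2
=|f(U^\dagger V)|^2 .
\]
Hence $U^\dagger\Uhat$ has law $\mu_f$.

In general, write $f=\sum_{k=0}^nf_k$ with $f_k$ homogeneous of degree $k$, so that $f(e^{i\phi}W)=\sum_ke^{ik\phi}f_k(W)$. For phase-invariant $B$, substituting $W\mapsto e^{i\phi}W$ and averaging over $\phi$ removes the cross terms:
\begin{equation}\label{eq:degrees}
\int_B|f|^2\dd W=\sum_{k=0}^n\int_B|f_k|^2\dd W .
\end{equation}
Taking $B=\Ud$ shows that the numbers $w_k=\int|f_k|^2\dd W$ sum to $1$. Draw $k$ with probability $w_k$ and run the protocol above for $f_k/\sqrt{w_k}$. Then $\Pr(U^\dagger\Uhat\in B)$ is the right side of~\eqref{eq:degrees}, and the left side is $\mu_f(B)$.
\end{proof}

\section{Results}

\subsection{The optimal protocol}

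\begin{definition}[$p$, $f_{K,m}$]
For integers $K\ge2$ and $m\ge1$, define
\[
p(z)=1+z+\cdots+z^{K-1},\qquad f_{K,m}(W)=\big(\det p(W)\big)^{2m}.
\]
Our protocol is $\mathcal{A}(f_{K,m})$.
\end{definition}

Each entry of the matrix $p(W)$ has degree at most $K-1$ in the entries of $W$. Thus $f_{K,m}$ has degree at most $2md(K-1)$. It is nonzero at $W=I$, so Lemma~\ref{lem:protocol} applies.

\subsection{Proof of Theorem~\ref{thm:main}}

One estimate is needed.

\begin{proposition}[Error tail bound]\label{prop:tail}
Let $K\ge2$ and $m\ge d$ be integers, and let $f=f_{K,m}$. Then
\[
\mu_f\big(\{W:\|W-I\|>64/K\}\big)\le2^{-m}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:tail} and has three steps.
\begin{enumerate}
\item Given the other eigenvalues of $W$, one eigenvalue $z$ has density proportional to $|g(z)|^2$ for an explicit polynomial $g$.
\item We bound this density by comparing $g(z)$, factor by factor, with $g(1-1/K)$. The point $1-1/K$ is at least $1/K$ away from the other eigenvalues, wherever on the circle they lie.
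\item We integrate and take a union bound.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K=\lceil128/\e\rceil$, $m=\max\{d,\lceil\log_2(1/\eta)\rceil\}$ and $f=f_{K,m}$. The protocol $\mathcal{A}(f)$ is parallel with $n=2md(K-1)\le256\,dm/\e$ queries. The set
\[
B=\Big\{W:\min_\phi\|e^{i\phi}W-I\|>\e/2\Big\}
\]
is phase invariant, and every $W\in B$ satisfies $\|W-I\|>\e/2\ge64/K$. By Fact~\ref{fact:diamond}, Lemma~\ref{lem:protocol} and Proposition~\ref{prop:tail}, in that order,
\[
\Pr\Big(d_\diamond\big(\U(U),\U(\Uhat)\big)>\e\Big)\le\Pr\big(U^\dagger\Uhat\in B\big)=\mu_f(B)\le2^{-m}\le\eta .\qedhere
\]
\end{proof}

\section{Discussion}

Each factor in the query count $2md(K-1)$ has a plain role. The length $K$ sets the resolution, as in phase estimation. The determinant multiplies the degree by $d$. The exponent $2m$ makes the weight decay fast enough to overcome the repulsion from the other $d-1$ eigenvalues, and it also drives the failure probability down to $2^{-m}$. That is why the union bound costs no logarithm.

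Several ingredients have earlier sources. Even powers of $|p|$ are the Jackson-type kernels of approximation theory~\cite[Chapter~7]{DL}. Conditioning on all eigenvalues but one is standard in random matrix theory, and~\eqref{eq:CS} below is the usual point-evaluation bound in the Hardy space of the disc. He, Li and Yang~\cite{HLY} also work by confining all eigenvalues of the error to a fixed arc. Schmidhuber and Harrow have a section titled ``Determinant windows''~\cite[Section~7.1.4]{SH}, and we claim no priority for taking the amplitude to be a determinant. Our descriptions of the proofs in~\cite{HLY,SH} rest on the overviews in those papers. The contribution here is the short, self-contained argument.

There is also an indirect approach. Chiribella, D'Ariano and Perinotti~\cite{CDP} showed that parallel strategies are optimal for estimating a group element under an invariant cost. Applying that principle to the sequential algorithm of~\cite{HKOT} would leave the work inside that algorithm's base estimator and bootstrap. The proof above needs neither result.

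Finally, our argument says nothing about the number of gates needed to prepare the probe or to measure it. A circuit implementation of query-optimal tomography is given in~\cite{SH}. We have not optimized the constant $256$, and for $\eta=1/3$ the constant $8\pi$ of~\cite{HLY} is smaller.

\appendix

\section{Proof of Proposition~\ref{prop:tail}}\label{app:tail}

\subsection{Preliminaries for the tail bound}

Let $\mathbb{T}=\{e^{i\theta}:-\pi<\theta\le\pi\}$ be the unit circle, with uniform probability measure $\mathrm{d}\nu=\mathrm{d}\theta/2\pi$. All densities below are taken with respect to $\nu$ or its powers.

\begin{fact}[{Weyl integral formula~\cite[Theorem~3.1]{Meckes}}]\label{fact:weyl}
If $F:\Ud\to\mathbb{R}$ is bounded, measurable and depends only on the eigenvalues of its argument, then
\[
\int_{\Ud}F(W)\dd W=\frac1{d!}\int_{\mathbb{T}^d}F\big(\mathrm{diag}(z_1,\dots,z_d)\big)\prod_{j<l}|z_j-z_l|^2\dd\nu(z_1)\cdots\mathrm{d}\nu(z_d).
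\]
\end{fact}

\subsection{Proof of the tail bound}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
\underline{Step 1:} If $W$ has eigenvalues $z_1,\dots,z_d$, then $f(W)=\prod_jp(z_j)^{2m}$ and $\|W-I\|=\max_j|z_j-1|$. By Fact~\ref{fact:weyl}, we must bound $\Pr(\max_j|z_j-1|>64/K)$ when $(z_1,\dots,z_d)\in\mathbb{T}^d$ has density proportional to
\[
\prod_j|p(z_j)|^{4m}\prod_{j<l}|z_j-z_l|^2 .
\]
Condition on $z_2,\dots,z_d$. The density of $z_1$ at $z$ is then $|g(z)|^2/\|g\|_2^2$, where
\[
g(z)=p(z)^{2m}\prod_{j=2}^d(z-z_j),\qquad\|g\|_2^2=\int_{\mathbb{T}}|g|^2\dd\nu .
\]

\underline{Step 2:} Let $x=1-1/K$. Write $g(z)=\sum_lc_lz^l$, so that $\|g\|_2^2=\sum_l|c_l|^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
|g(x)|^2\le\|g\|_2^2\sum_{l\ge0}x^{2l}\le\frac{\|g\|_2^2}{1-x}=K\|g\|_2^2 .
\end{equation}
Now take $z\in\mathbb{T}$ with $t:=K|z-1|>64$. We have
\[
|p(z)|=\frac{|1-z^K|}{|1-z|}\le\frac{2K}{t},\qquad p(x)=K(1-x^K)\ge K(1-e^{-1})\ge\frac K2 .
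\]
For each $j\ge2$, the fact that $|z_j|=1$ gives $|x-z_j|\ge1/K$, and therefore
\[
|z-z_j|\le|z-1|+|1-x|+|x-z_j|\le(t+2)\,|x-z_j|\le2t\,|x-z_j| .
\]
Multiplying these bounds and using $d\le m$ and $t>64$,
\[
\frac{|g(z)|}{|g(x)|}\le\Big(\frac4t\Big)^{2m}(2t)^{m-1}=\frac1{2t}\Big(\frac{32}{t}\Big)^m\le\frac{2^{-m}}{2t}.
\]
Together with~\eqref{eq:CS}, this gives
\begin{equation}\label{eq:density}
\frac{|g(z)|^2}{\|g\|_2^2}\le K\cdot\frac{4^{-m}}{4t^2}=\frac{4^{-m}}{4K|z-1|^2}
\qquad\text{whenever }|z-1|>\frac{64}{K}.
\end{equation}

\underline{Step 3:} The bound~\eqref{eq:density} does not depend on $z_2,\dots,z_d$. Since $2|\theta|/\pi\le|e^{i\theta}-1|\le|\theta|$ for $|\theta|\le\pi$, integrating it yields
\[
\Pr\Big(|z_1-1|>\frac{64}{K}\Big)\le\frac{4^{-m}}{4K}\cdot\frac1\pi\int_{64/K}^\infty\frac{\pi^2}{4\theta^2}\dd\theta=\frac{\pi}{1024}\,4^{-m}\le4^{-m}.
\]
The joint density is symmetric, so the same bound holds for every $z_j$. As $d\le m\le2^m$, a union bound gives $\Pr(\max_j|z_j-1|>64/K)\le d\,4^{-m}\le2^{-m}$.
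\end{proof}

\end{document}
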